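\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,multirow,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\BE}{\mathbb E}
\newcommand{\BR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rf}{ref}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\OPT}{OPT}

\title{Almost Tight Bounds for Ordinal Explainable Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard deterministic algorithms for explainable clustering choose their cuts by counting points, so they depend only on the order of the values of each feature. We call such algorithms \emph{ordinal}. Esfandiari, Mirrokni, and Narayanan~\cite{emn} gave an ordinal $O(k\log k)$-approximation for $k$-means, and showed that two particular counting rules lose a factor $\Omega(k)$ for $k$-medians. We determine how far the whole class can be improved.

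For $k$-medians, the best ratio of a deterministic ordinal algorithm is exactly $k$ in dimension $d\ge 2k$, and is $\min(k,d)$ up to a logarithmic factor in every dimension. With numerical values it is $O(\log k)$. For $k$-means in any dimension $d\ge2$, we prove a lower bound of $k^{1-1/d}/8$ and give a new ordinal algorithm that matches it up to polylogarithmic factors. With numerical values the exponent is $1-2/d$, so in the plane the ratio rises from polylogarithmic to $\sqrt k$. Finally, we show that randomized ordinal algorithms achieve the best dimension-free guarantees for both problems, and that the $O(k\log k)$ analysis of~\cite{emn} is tight even in the plane.
\end{abstract}

\section{Introduction}

In the model of Dasgupta et al.~\cite{dfmr}, a clustering of points in $\BR^d$ is \emph{explainable} if its $k$ clusters are the leaves of a tree of single-feature threshold tests. The usual approach is to compute an unrestricted \emph{reference} clustering and then convert it into a tree of comparable cost.

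The two deterministic greedy conversions with dimension-free guarantees never measure a distance. The IMM algorithm~\cite{dfmr} takes the cut that separates the fewest points from their centers. The rule of Esfandiari et al.~\cite{emn} first divides this count by the number of centers on the smaller side. Both produce the same partition after an increasing function is applied to each feature, and so do CART and the clique variant of SpEx~\cite{spex}. We call a conversion with this property \emph{ordinal}. The property is useful when the scales of the features are arbitrary. A guarantee for a deterministic ordinal algorithm says that one tree is good under all choices of units, and also after replacing a feature by its logarithm or its rank.

The results of~\cite{emn} give conflicting evidence about the power of these algorithms. For $k$-means, their counting rule has ratio $O(k\log k)$, which in high dimension is nearly optimal among all algorithms. For $k$-medians, their Appendix A shows that both counting rules have ratio $\Omega(k)$, and their own algorithm uses random thresholds instead. That example defeats only these two rules, since a different first cut solves it. We ask what the best possible ordinal algorithm achieves.

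We first consider $k$-medians. We prove that every deterministic ordinal algorithm has ratio at least $\min(k,\lfloor d/2\rfloor)$, whatever its running time. The bound needs only invariance under changes of units. We also show that IMM has ratio at most $k$. Hence IMM is \emph{exactly} optimal in its class when $d\ge2k$, although it is exponentially far from the price of explainability. For smaller $d$, we give an ordinal algorithm with ratio $O(d\log(2+k/d))$.

Next, we consider $k$-means. Charikar and Hu~\cite{ch} showed that with numerical values the optimal ratio is $\tilde\Theta(k^{1-2/d})$, where a tilde hides powers of $\log k$. We show that for deterministic ordinal algorithms it is $\tilde\Theta(k^{1-1/d})$, for all $k,d\ge2$. Thus the $O(k\log k)$ bound can be improved within its class by a factor of about $k^{1/d}$, and no further. The improvement needs a new algorithm: in Appendix~\ref{sec:greedy} we show that the rule of~\cite{emn} has ratio $\Omega(k\log k)$ already for $d=2$. Table~\ref{table:main} lists these results.

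\begin{table}[htp]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Problem}&\textbf{Alg/LB}&\textbf{Prior Work}&\textbf{This Work}\\ \hline\hline
\multirow{2}{*}{$k$-medians}&Algorithm&$O(k)$ \cite{dfmr}&$\min\big(k,\,O(d\log(2+k/d))\big)$\\ \cline{2-4}
&Lower Bound&$\Omega(\min(d,\log k))$ \cite{emn}&$\min(k,\lfloor d/2\rfloor)$\\ \hline\hline
\multirow{2}{*}{$k$-means}&Algorithm&$O(k\log k)$ \cite{emn}&$\tilde O(k^{1-1/d})$\\ \cline{2-4}
&Lower Bound&$\tilde\Omega(k^{1-2/d})$ \cite{ch}&$k^{1-1/d}/8$\\ \hline
\end{tabular}
\caption{Ratios of deterministic ordinal algorithms in $\BR^d$, $d\ge2$. The prior lower bounds apply to all algorithms, and are nearly attained when numerical values are available.}
\label{table:main}
\end{table}

Our constructions also give the full tradeoff when the algorithm knows the scales up to a factor $\gamma$ (Corollary~\ref{cor:gamma}). Finally, we show that determinism is essential: randomized ordinal algorithms achieve $O(\log k)$ for $k$-medians and $O(k\log\log k)$ for $k$-means.

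We do not bound the running time of our $k$-means algorithm or of the randomized algorithms. We also leave open whether a deterministic ordinal algorithm can have constant ratio for $k$-medians in the plane.

\subsection{Other Related Work}

Nearly optimal dimension-free bounds were found independently in~\cite{emn,gjps,ms21}. For $k$-medians, the ratio was later reduced to $O(\log k)$~\cite{gpsy,ms23}. Gupta et al.~\cite{gpsy} proved the upper bound $1+H_{k-1}$, where $H_j$ is the $j$th harmonic number, and the lower bound $(1-o(1))\ln k$. They also obtained $O(k\log\log k)$ for $k$-means. Laber and Murtinho~\cite{lm} gave a deterministic $O(d\log k)$-approximation for $k$-medians, and Kulkarni~\cite{kulkarni} studies deterministic optimization for fixed centers. These algorithms use numerical values, except for the counting rule of~\cite{emn}.

Earlier negative results for counting algorithms concern individual rules: ID3 in~\cite{dfmr}, and the two rules above in~\cite{emn}. Unrestricted clustering has been studied with ordinal information about \emph{distances}~\cite{burkhardt,raychaudhury}. In our model the algorithm compares \emph{coordinates}, and it is given the reference clustering.

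\subsection{Preliminaries and Notation}\label{sec:notation}

An \emph{instance} consists of a finite multiset $\cX\subset\BR^d$, a set $\cM$ of $k\ge2$ distinct centers, and a map $c:\cX\to\cM$. A \emph{gap} is a pair of consecutive distinct values taken by one coordinate on $\cX\cup\cM$. For our purposes a threshold cut is a choice of a gap. A \emph{rescaling} $g$ gives every gap a positive length, which amounts to applying an increasing function to each coordinate. Let $g(I)$ be the total length of a set $I$ of gaps, and let $I_r(y,z)$ be the set of gaps of coordinate $r$ that separate $y$ from $z$. Under $g$,
\[
\|y-z\|_p^p=\sum_{r=1}^d g(I_r(y,z))^p .
\]
We take $p=1$ for $k$-medians and $p=2$ for $k$-means.

A tree is \emph{proper} if every leaf contains exactly one center. We then write $s(x)$ for the center in the leaf of $x$, and
\[
\cost(T)=\sum_{x\in\cX}\|x-s(x)\|_p^p,\qquad \rf=\sum_{x\in\cX}\|x-c(x)\|_p^p .
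\]
Both are functions of $g$. An algorithm is \emph{ordinal} if it returns the same tree, or the same distribution over trees, for all rescalings of an instance. Its \emph{ratio} is the supremum of its expected cost divided by $\rf$. Our upper bounds use proper trees and hold for every map $c$. Our lower bounds allow any tree with at most $k$ leaves and arbitrary leaf centers. They hold even when $c(x)$ is the nearest center and $\rf\le(1+\eps)\OPT$, where $\OPT$ is the optimal unrestricted cost.

For a node $u$, let $\cX(u)$ and $\cM(u)$ be the points and centers that reach it, and let $|u|=|\cM(u)|$. A gap is \emph{active} at $u$ if it separates two centers of $u$, and $A(u)$ is the set of these gaps. A point $x\in\cX(u)$ is \emph{correct} at $u$ if $c(x)\in\cM(u)$. Let $E_u(e)$ be the number of \emph{mistakes} of gap $e$ at $u$, that is, of correct points that $e$ separates from their centers. At the root we write $E(e)$.

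Both of our deterministic algorithms work in \emph{phases} around a median, a device taken from Makarychev and Shan~\cite{ms21}. The \emph{anchor} of a phase that starts at $u$ is the coordinatewise lower median of $\cM(u)$. It divides the gaps of each coordinate into two \emph{sides}, giving $2d$ sides in all. Set $u_0=u$. Step $t$ cuts $u_t$ at an active gap. The child containing the anchor is $u_{t+1}$, and the other child is \emph{peeled}. The chosen gap, and every gap farther from the anchor on its side, is inactive at $u_{t+1}$. The phase ends when $|u_t|=1$.

A peeled node has at most $|u|/2$ centers. Initial phases have \emph{level} $0$, and a phase at a node peeled during level $\ell$ has level $\ell+1$. Phases of the same level start at disjoint nodes, each with at most $k/2^\ell$ centers.

\subsection{Our Techniques}

Both lower bounds choose the scales after seeing the tree. For $k$-medians, we give an instance in which every tree sends $k-1$ mistakes to a single leaf. The tree can choose the leaf, but we then enlarge the two features that belong to its center. For $k$-means, we adapt the permutation instances of~\cite{lm,emn}, in which some mistake must travel $\Delta\approx k^{1-1/d}$ ranks in some coordinate. We stretch only those ranks. The mistake then costs about $\Delta^2$, and the whole reference clustering costs about $\Delta$.

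Most of the work goes into the matching $k$-means algorithm. Since lengths are unknown, we replace the length of a set of gaps by its \emph{resistance}, the largest squared length it can have per unit of reference cost. Each mistake receives a backup center that is close in rank. Backups appear in~\cite{ms21}, and we bound their cost by combining a volume argument in the spirit of~\cite{ch} with the idea from~\cite{emn} of keeping cuts away from centers.

The difficulty is that resistances grow as the tree separates the points, so a backup that was close may become distant. We therefore let each node pass part of its reference cost to its descendants, in proportion to the backups they must protect. This makes the losses of the $\log k$ levels add instead of multiply.

\section{Ordinal Algorithm for Explainable $k$-medians Clustering}

\begin{theorem}\label{thm:medians}
IMM has ratio at most $k$ for $k$-medians. For $d\le k$, there is a deterministic ordinal algorithm with ratio at most $d+8d\lceil\log_2(k/d)\rceil$.
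\end{theorem}

\begin{proof}
Suppose a gap $e$ separates $x$ from $s(x)$ but not from $c(x)$. Then $e$ separates $c(x)$ from $s(x)$, so it is active at the node where $x$ became a mistake. Let $F(e)$ be the number of mistakes made at nodes where $e$ is active. It follows that
\[
\cost(T)\le\sum_e g(e)\,(E(e)+F(e)),\qquad\text{while}\qquad \rf=\sum_e g(e)E(e).
\]
At each node $v$, IMM cuts an active gap minimizing $E_v$. When started at $u$ it makes $|u|-1$ cuts, so it contributes at most $(|u|-1)E_u(e)$ to $F(e)$. This proves the first claim.

For the second claim, we treat the root and all peeled nodes $u$ as follows. If $|u|\le d$, we run IMM. These runs start at disjoint nodes, so together they contribute at most $(d-1)E(e)$.

If $|u|>d$, we run a phase in rounds $y=0,1,2,4,8,\dots$. Round $y$ visits each of the $2d$ sides once. There it cuts the currently active gap $e$ closest to the anchor with $E_u(e)\le y$, if there is one. The round makes at most $2dy$ mistakes, and afterwards no active gap has $E_u(e)\le y$. So the phase contributes at most $8dE_u(e)$ to $F(e)$. Each level therefore contributes at most $8dE(e)$, and there are at most $\lceil\log_2(k/d)\rceil$ levels.
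\end{proof}

\section{Ordinal Algorithm for Explainable $k$-means Clustering}

\begin{theorem}\label{thm:means}
For all $k,d\ge2$, there is a deterministic ordinal algorithm for $k$-means with ratio $O(k^{1-1/d}\log^{12}k)$.
\end{theorem}

Write $\rho=k^{1-1/d}$. The counting rule of~\cite[Section 3]{emn} returns a proper tree of cost $O(k\log k)\cdot\rf$, and its analysis applies to any map $c$. This settles the case $d>\log_2k$, where $\rho\ge k/2$. We assume $d\le\log_2k$ from now on.

\subsection{Resistances and Backups}

In this section lengths may be zero. A \emph{budget} is a function $Q(g)=\sum_I\omega_I\,g(I)^2$, where $I$ ranges over sets of gaps and $\omega_I\ge0$. Inequalities between budgets are meant for all $g\ge0$. The basic example is
\[
\rf_u=\sum_{x\in\cX(u)}\|x-c(x)\|_2^2,
\]
where the sum includes points that are not correct at $u$. We say that $Q$ \emph{covers} a gap if the gap lies in some $I$ with $\omega_I>0$. For a set $I$ of covered gaps, the \emph{resistance} $\Res_Q(I)$ is the least $R\ge0$ such that $g(I)^2\le R\cdot Q(g)$ for all $g\ge0$. It is monotone in $I$, and $Q'\ge\theta Q$ with $\theta>0$ implies $\Res_{Q'}\le\Res_Q/\theta$.

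\begin{proposition}\label{prop:res}
Let $I,I_1,I_2,\dots$ be nonempty sets of gaps covered by $Q$, with the $I_j$ pairwise disjoint.
\begin{enumerate}
\item[(i)] $0<\Res_Q(I)<\infty$, and some $g$ supported on $I$ has $g(I)=1$ and $Q(g)=1/\Res_Q(I)$.
\item[(ii)] $\sum_j g(I_j)^2/\Res_Q(I_j)\le Q(g)$ for all $g\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Setting lengths to zero cannot increase $Q$. So (i) follows by minimizing $Q$ over the simplex of lengths supported on $I$, where $Q$ is positive. For (ii), let $g_j$ be the restriction of $g$ to $I_j$. The $j$th term is at most $Q(g_j)$. Also $\sum_jQ(g_j)\le Q(g)$, because a sum of squares of nonnegative numbers is at most the square of their sum.
\end{proof}

\paragraph{Blocks and cells.}
Let $m$ be the largest power of two with $m\le k^{1/d}$. Then $m\le m^{d-1}\le\rho$ and $\lceil k/m\rceil\le3\rho$. In each coordinate, sort all $k$ centers, breaking ties by index. Divide them into $m$ consecutive nonempty \emph{groups} of size at most $\lceil k/m\rceil$. The \emph{block} of a group consists of the gaps between its first center and the first center of the next group (for the last group, its own last center). The blocks partition the gaps that are active at the root.

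For $0\le j\le\log_2m$, divide the groups of each coordinate into consecutive runs of $2^j$ groups. A \emph{cell of height $j$} is a choice of one run in each coordinate. It \emph{contains} the centers that belong to all $d$ chosen runs, and it \emph{owns} the blocks of the groups in these runs. The cells form a $2^d$-ary tree, whose top cell contains every center. A gap that separates two centers of a cell lies in a block owned by that cell.

\paragraph{Backups.}
Suppose a cut separates a correct point $x$ from $c(x)$. Let $C(x)$ be the smallest cell that contains both $c(x)$ and a center of the child that $x$ enters. Fix such a center $\sigma(x)$. The point $x$ is now \emph{tracked}, with backup $\sigma(x)$. If a later cut separates $x$ from $\sigma(x)$, then $x$ is \emph{lost} and is never tracked again.

\paragraph{Prices.}
A phase at $u$ will come with a budget $Q\ge\rf_u$ that covers $A(u)$. The anchor splits each block into two \emph{segments}, one on each side and possibly empty. There are $N=2dm$ segments, and a cell owns the segments of its blocks. At step $t$, put $A_t=A(u_t)$ and define, for a segment $S$ and a cell $C$,
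\[
R_t(S)=\Res_Q(S\cap A_t),\qquad R_t=\sum_SR_t(S),\qquad w_t(S)=R_t(S)+\frac{R_t}{N},
\]
\[
P_t(C)=\sum_{S\text{ owned by }C}w_t(S),\qquad D_t(g)=\sum_S\frac{g(S\cap A_t)^2}{w_t(S)} .
\]
We call $P_t(C)$ the \emph{price} of $C$. The top cell has price $2R_t$. If $a,b\in\cM(u_t)$ both lie in $C$, then by Cauchy--Schwarz,
\begin{equation}\label{eq:price}
\|a-b\|_2^2\le\Big(\sum_{S\text{ owned by }C}g(S\cap A_t)\Big)^2\le P_t(C)\,D_t(g).
\end{equation}

Let $B_t$ be the sum of $P_t(C(x))$ over the points that become tracked at step $t$. The \emph{charge} of the step is
\[
\Gamma_t=B_t+2R_t\cdot|\{x:x\text{ is lost at step }t\}| .
\]
If $x$ is lost at step $t$, then $\sigma(x)$ and $s(x)$ both belong to $\cM(u_t)$. If a tracked point is never lost, then $s(x)=\sigma(x)$. We use $\|x-s(x)\|_2^2\le3(\|x-c(x)\|_2^2+\|c(x)-\sigma(x)\|_2^2+\|\sigma(x)-s(x)\|_2^2)$ and \eqref{eq:price} to obtain
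\begin{equation}\label{eq:total}
\cost(T)\le3\rf+3\sum_{\text{phases}}\sum_t\Gamma_tD_t .
\end{equation}

\subsection{Main Lemma}

The following lemma selects the cut at each step. Let $\lambda=2^{13}d\rho$, and let
\[
Z_t=\sum_{x\text{ tracked at }u_t}\ \sum_{S\text{ owned by }C(x)}R_t(S).
\]

\begin{lemma}\label{lem:main}
If $|u_t|\ge2$, then some gap in $A_t$ satisfies
\[
B_t\le\lambda,\qquad\Gamma_t\le\lambda+32dZ_t,\qquad R_{t+1}\le\Big(1-\frac1{8d}\Big)R_t .
\]
\end{lemma}

\begin{proof}
We omit the index $t$. Fix a side whose segments have total resistance at least $R/(2d)$, and let $r$ be its coordinate. The words first, last, below, and above refer to coordinate $r$.

\emph{Masses of centers.} For $b\in\cM(u_t)$, let $q^+(b)$ be the price of the smallest cell that contains both $b$ and a later center of $u_t$. If there is no such cell, use the top cell. Define $q^-(b)$ in the same way with earlier centers. We claim that
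\begin{equation}\label{eq:volume}
\sum_{b\in\cM(u_t)}\big(q^+(b)+q^-(b)\big)\le28\rho R .
\end{equation}
The cell defining $q^+(b)$ either has height $0$, or is the parent of a cell in which $b$ is the last center of $u_t$. Fix any segment $S$, in any coordinate. The cells of height $0$ that own $S$ contain at most $3\rho$ centers in total. The cells of height $j+1$ that own $S$ have $2^d(m/2^{j+1})^{d-1}=2(m/2^j)^{d-1}$ children in total. Since $d\ge2$, these numbers sum over $j\ge0$ to at most $4\rho$. Hence $w(S)$ is counted at most $7\rho$ times in $\sum_bq^+(b)$, and the same holds for $q^-$. As $\sum_Sw(S)=2R$, we get \eqref{eq:volume}.

\emph{A random cut.} Choose a segment $S$ of the fixed side with probability $\pi_S$ proportional to $R(S)$, so that $\pi_S\le2dR(S)/R$. List the active gaps of $S$ from the anchor outward, and let $S'$ be the shortest prefix with $\Res_Q(S')\ge R(S)/2$. By Proposition~\ref{prop:res}(i), there are lengths $g^*$ supported on $S'$ with $g^*(S')=1$ and $Q(g^*)\le2/R(S)$.

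For $y\in\cX\cup\cM$, let $\phi(y)\in[0,1]$ be the $g^*$-length of the gaps below $y$. Put $\delta(x)=|\phi(x)-\phi(c(x))|$. Since $Q\ge\rf_u$,
\begin{equation}\label{eq:energy}
\sum_{x\in\cX(u_t)}\delta(x)^2\le\frac2{R(S)} .
\end{equation}

Let $G$ be the group whose block contains $S$. For each $b\in G\cap\cM(u_t)$, place a mark of mass $q^+(b)+q^-(b)$ at $\phi(b)$. Also place marks of mass $2R$ at $0$ and at $1$. Let $W_S$ be the total mass. For each mark, of mass $q$ say, delete from $[0,1]$ the numbers within distance $q/(4W_S)$ of it. A set of measure at least $1/2$ remains, and we choose $\tau$ uniformly from it. The gaps of $S'$ tile $[0,1]$ with lengths $g^*$, and we cut at the gap containing $\tau$. Almost surely, this gap separates $y$ from $z$ exactly when $\tau$ is between $\phi(y)$ and $\phi(z)$.

\emph{Progress.} After the cut, the active gaps of $S$ lie in a proper prefix of $S'$, so $R(S)$ is at least halved. Segments farther out have no active gaps left, and no resistance increases. Thus the side loses at least the fraction
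\[
Y=\frac{\pi_S}2+\sum_{\hat S\text{ farther out than }S}\pi_{\hat S}
\]
of its resistance. We have $0\le Y\le1$ and $\BE[Y]=\frac12(\sum_S\pi_S)^2=\frac12$. So $Y\ge1/4$ with probability at least $1/3$, and then the third inequality of the lemma holds.

\emph{The charge.} Suppose the chosen gap separates $x\in\cX(u_t)$ from $c(x)$. Set $\chi(x)=2R$ if $c(x)\notin G$. Set $\chi(x)=P(C(x))$ if $c(x)\in G$ and $x$ is correct at $u_t$. In all other cases set $\chi(x)=0$. We claim that if $\chi(x)>0$, then a mark of mass at least $\chi(x)$ lies in the closed interval between $\phi(c(x))$ and $\tau$.

If $c(x)\notin G$, then $\phi(c(x))\in\{0,1\}$ and the claim holds. Otherwise, assume by symmetry that $c(x)$ is below the gap. If $C(x)$ has height $0$, we use the mark of $c(x)$. If not, let $C'$ be the child of $C(x)$ that contains $c(x)$, and let $b$ be the last center of $u_t$ in $C'$. By minimality of $C(x)$, the center $b$ is below the gap. It does not precede $c(x)$, so $b\in G$ and $\phi(c(x))\le\phi(b)<\tau$. The cell $C(x)$ contains a center of $u_t$ above the gap, so $q^+(b)=P(C(x))$. This proves the claim.

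The claim and the choice of $\tau$ give $\chi(x)\le4W_S\delta(x)$. Given $S$, the gap separates $x$ from $c(x)$ with probability at most $2\delta(x)$. By \eqref{eq:energy}, the sum $\chi=\sum_x\chi(x)$ has $\BE[\chi\mid S]\le16W_S/R(S)$. The side has one segment for each of the $m$ groups, so \eqref{eq:volume} gives
\[
\BE[\chi]\le\frac{32d}R\sum_SW_S\le\frac{32d}R\,(4mR+28\rho R)\le\frac\lambda8 .
\]
Next, let $\xi$ be $2R$ times the number of points $x$ tracked at $u_t$ such that $C(x)$ owns $S$. The bound on $\pi_S$ gives $\BE[\xi]\le4dZ$.

Every newly tracked point has $P(C(x))\le\chi(x)$, so $B\le\chi$. Now consider a point $x$ that is lost at this step although $C(x)$ does not own $S$. Then $c(x)\notin G$, and the gap does not separate $c(x)$ from $\sigma(x)$. It therefore separates $x$ from $c(x)$, and $\chi(x)=2R$. Hence $\Gamma\le\chi+\xi$.

By Markov's inequality, each of $\chi\le\lambda$ and $\xi\le32dZ$ fails with probability at most $1/8$. Since $1/3>1/8+1/8$, some gap satisfies all three inequalities.
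\end{proof}

\subsection{Finishing the Proof}

At every step we cut at the first gap that satisfies Lemma~\ref{lem:main}. A phase may have $k-1$ steps, so we need the decay of $R_t$ to sum over them. Define
\[
\kappa_i=\min\Big(1,\ \sqrt{2N}\,\big(1-\tfrac1{8d}\big)^{i/2}\Big),\qquad
\Lambda=\sum_{i\ge0}\kappa_i=O(d\log N)=O(d\log d+\log k).
\]
The number $w_t(S)$ is nonincreasing in $t$ and lies in $[R_t/N,2R_t]$. Therefore
\begin{equation}\label{eq:decay}
w_{t+i}(S)\le\kappa_i^2\,w_t(S).
\end{equation}

\begin{lemma}\label{lem:phase}
In a phase with budget $Q$, we have $\sum_tD_t\le\Lambda^2Q$. Moreover, the points that became tracked in steps $0,\dots,t$ of the phase satisfy $\sum_xP_t(C(x))\le\lambda\Lambda$.
\end{lemma}

\begin{proof}
Let $z_{S,t}=g\big(S\cap(A_t\setminus A_{t+1})\big)/\sqrt{w_t(S)}$, and let $z_{S,t}=0$ after the last step. Proposition~\ref{prop:res}(ii) gives $\sum_{S,t}z_{S,t}^2\le Q(g)$. No gap is active at the end of the phase, so by \eqref{eq:decay},
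\[
\frac{g(S\cap A_t)}{\sqrt{w_t(S)}}\le\sum_{i\ge0}\kappa_i\,z_{S,t+i}.
\]
The first claim follows from the triangle inequality for the Euclidean norm on vectors indexed by $(S,t)$. The sum in the second claim is at most $\sum_{i\le t}\kappa_i^2B_{t-i}\le\lambda\Lambda$, again by \eqref{eq:decay}.
\end{proof}

It remains to choose the budgets. The algorithm begins by cutting active gaps with no mistakes, for as long as some leaf has one. At each resulting leaf $u$ with $|u|\ge2$, it starts a phase of level $0$ with budget $Q_u=\rf_u$. This budget covers $A(u)$, and no point is tracked yet. After that, every peeled node with at least two centers starts a phase. There are at most $L=\lfloor\log_2k\rfloor$ levels.

If a phase starts at $u$, define the \emph{exposure} of a point $x$ tracked at $u$ as
\[
\Phi_u(x)=\sum_{\text{blocks }\beta\text{ owned by }C(x)}\Res_{Q_u}(\beta\cap A(u)).
\]
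Put $\Psi=\lambda L\Lambda^3$. We maintain the invariant that a phase of level $\ell$ satisfies
\begin{equation}\label{eq:invariant}
\sum_{x\text{ tracked at }u}\Phi_u(x)\le(\ell+1)\Psi .
\end{equation}
Suppose that $v$ is peeled at step $t$ of this phase. Call a point tracked at $v$ \emph{old} if it was already tracked at $u$. We set
\begin{equation}\label{eq:budget}
\theta_v=\frac1{(\ell+1)\Psi}\sum_{x\text{ old at }v}\Phi_u(x),\qquad
Q_v=\rf_v+\theta_vQ_u+\frac{D_t}{L\Lambda^2}.
\end{equation}
This is a budget with $Q_v\ge\rf_v$, and its last term covers $A(v)$.

We check \eqref{eq:invariant} at $v$. If $\theta_v>0$, then old points have $\Phi_v(x)\le\Phi_u(x)/\theta_v$, so they contribute at most $(\ell+1)\Psi$. If $\theta_v=0$, then their cells own no active gap, so they contribute nothing. For a block $\beta$ with segments $S$ and $\hat S$, Cauchy--Schwarz gives $g(\beta\cap A(v))^2\le(w_t(S)+w_t(\hat S))D_t(g)$. Hence every other tracked point has $\Phi_v(x)\le L\Lambda^2P_t(C(x))$. By Lemma~\ref{lem:phase}, these points contribute at most $\Psi$. This proves the invariant.

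Now consider any step of a phase at $u$. A block has two segments, so the points already tracked at $u$ contribute at most $2L\Psi$ to $Z_t$. The remaining points contribute at most $\lambda\Lambda$, by Lemma~\ref{lem:phase}. So Lemma~\ref{lem:main} gives $\Gamma_t=O(dL\Psi)$.

Finally, let $Q^{(\ell)}$ be the sum of the budgets of level $\ell$. By \eqref{eq:invariant}, the shares $\theta_v$ of one phase sum to at most $1$. So \eqref{eq:budget} and Lemma~\ref{lem:phase} give
\[
Q^{(0)}\le\rf,\qquad Q^{(\ell+1)}\le\rf+\Big(1+\frac1L\Big)Q^{(\ell)} .
\]
Hence $Q^{(\ell)}\le3L\rf$ for all $\ell<L$. Substituting in \eqref{eq:total}, we find
\[
\cost(T)\le3\rf+O(dL\Psi)\cdot\Lambda^2\cdot3L^2\rf=O(d^2L^4\Lambda^5\rho)\cdot\rf .
\]
For $d\le\log_2k$, this is $O(\rho\log^{12}k)\cdot\rf$. The algorithm never evaluates a budget at the true lengths. It uses only resistances, which are obtained from convex quadratic programs with rational coefficients determined by the orders and by $c$. It is therefore ordinal, and Theorem~\ref{thm:means} follows.

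\section{Randomized Ordinal Algorithms}

We now show that an ordinal algorithm loses nothing in the dimension-free setting if it may use randomness. The proof is a minimax argument of the kind used for tree embeddings by R\"acke~\cite{racke} and by Andersen and Feige~\cite{af}.

\begin{theorem}\label{thm:random}
Fix $k$ and $p\in\{1,2\}$. Suppose that every instance with $k$ centers, in every dimension, has a proper tree of cost at most $\alpha\cdot\rf$. Then some randomized ordinal algorithm has ratio at most $\alpha$.
\end{theorem}

By~\cite[Theorems 1 and 3]{gpsy}, the hypothesis holds with $\alpha=1+H_{k-1}$ for $k$-medians and with $\alpha=O(k\log\log k)$ for $k$-means.

\begin{proof}
Fix an instance. To each rescaling $g$, associate the vector $v_g=(\cost(T)-\alpha\rf)_T$, indexed by the finitely many proper trees. Consider a convex combination $\sum_{i=1}^ja_iv_{g_i}$ with all $a_i>0$. Build an instance in $\BR^{jd}$ by placing the rescalings $a_i^{1/p}g_i$ side by side. Each of its gaps is a copy of an original gap, so its proper trees correspond to proper trees of the original instance. The hypothesis then shows that $\sum_ia_iv_{g_i}$ has a nonpositive entry.

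Thus the convex hull of the vectors $v_g$ misses the open positive orthant. A separating hyperplane gives a probability vector $\nu$ with $\langle\nu,v_g\rangle\le0$ for all $g$. The set of all $v_g$ depends only on the orders and on $c$, so sampling a tree from $\nu$ is ordinal.
\end{proof}

\section{Lower Bounds}

A rescaling has \emph{distortion at most $\gamma$} if it multiplies the length of every gap by a factor in $[1,\gamma]$. For $\alpha\ge1$, call an instance \emph{$(\alpha,\gamma)$-hard} if it has a finite family of such rescalings with two properties:
\begin{enumerate}
\item In each of them, $\rf>0$ and $c(x)$ is the unique nearest center to $x$ for every $x$.
\item Every proper tree has $\cost(T)\ge\alpha\rf$ in at least one of them.
\end{enumerate}
Placing many points on the centers, as in~\cite{gpsy}, extends the second property to all trees.

\begin{lemma}\label{lem:heavy}
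Take an $(\alpha,\gamma)$-hard instance and $\eps>0$, and add $W$ copies of each center to $\cX$, assigned to that center. If $W$ is large enough, then $\rf\le(1+\eps)\OPT$ throughout the family. Moreover, every tree with at most $k$ leaves costs at least $(1-\eps)\alpha\rf$ in some member of the family, however its leaf centers are chosen.
\end{lemma}

\begin{proof}
The copies do not change $\rf$. Fix a member of the family and any clustering with at most $k$ clusters and cost at most $\alpha\rf$. Each $\mu\in\cM$ has a copy within distance $(\alpha\rf/W)^{1/p}$ of its cluster center. For large $W$, these $k$ cluster centers are distinct. Moving them onto $\cM$ changes the cost of the original points by $o(1)$ as $W\to\infty$, uniformly over all such clusterings. Applied to an optimal clustering, this gives $\OPT\ge\rf-o(1)$.

Now take a tree with optimally chosen leaf centers. If it costs more than $\alpha\rf$ in some member, we are done. Otherwise the argument above shows that it is proper, and that it costs at least $\cost(T)-o(1)$ in every member.
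\end{proof}

A deterministic ordinal algorithm returns one tree for the whole family, so its ratio is at least $\alpha$. An ordinal algorithm with $b$ random bits returns some tree with probability at least $2^{-b}$, so its ratio is at least $\alpha/2^b$.

\subsection{Lower bound for ordinal $k$-medians clustering}

\begin{theorem}\label{thm:lbmedians}
Let $k'=\min(k,\lfloor d/2\rfloor)\ge2$ and $\gamma\ge1$. There is an $(\alpha,\gamma)$-hard $k$-medians instance in $\BR^d$ with
\[
\alpha=1+\frac{\gamma(k'-1)}{\gamma+k'-1},
\]
in which every rescaling multiplies two coordinates by $\gamma$. In particular, every deterministic ordinal algorithm has ratio at least $k'$, and for $d\ge2k$ the optimal ratio is exactly $k$.
\end{theorem}

\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For $1\le i\le k'$, take the center $\mu_i=\mathbf e_{2i-1}+\mathbf e_{2i}$ and assign to it the two points $\mathbf e_{2i-1}$ and $\mathbf e_{2i}$. Put the other $k-k'$ centers at $(j,\dots,j)$ for $j=2,3,\dots$. The $i$th rescaling multiplies coordinates $2i-1$ and $2i$ by $\gamma$. In each rescaling, every point is strictly closest to its own center, and $\rf=2(\gamma+k'-1)$.

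Fix a proper tree and follow the path of the origin. Cuts above the value $1$ do not separate the origin from any point or any $\mu_i$, so consider the cuts between $0$ and $1$. There is at least one, since $k'\ge2$. The first removes one $\mu_i$ and all remaining extra centers. Each later one must remove a center, so it removes exactly one more $\mu_i$. The path therefore ends at some center $\mu_{i^*}$. For every $i\ne i^*$, it cuts exactly one of the coordinates $2i-1$ and $2i$ between $0$ and $1$.

If $j$ is the other of these two coordinates, then $\mathbf e_j$ follows the origin to the leaf of $\mu_{i^*}$. In the $i^*$th rescaling, each of these $k'-1$ points pays $1+2\gamma$ instead of $1$. Thus $\cost(T)\ge\rf+2\gamma(k'-1)=\alpha\rf$. The last sentence of the theorem follows by letting $\gamma\to\infty$ and using Theorem~\ref{thm:medians}.
\end{proof}

\subsection{Lower bound for ordinal $k$-means clustering}

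We need centers that are far apart in rank. Such sets are known as maximin Latin hypercube designs, and digit constructions like the following one appear in~\cite{vandam,lm}. We include a proof that covers all $k$ and $d$.

\begin{lemma}\label{lem:design}
Let $k\ge4$, $d\ge2$, and $d'=\min(d,\lfloor\log_2k\rfloor)$. There are integers $4\le K\le k$ and $\Delta\ge\max(2,k^{1-1/d}/9)$, and $K$ points in $\BR^{d'}$, with the following properties. Each coordinate takes every value in $\{0,\dots,K-1\}$ once, and any two of the points differ by at least $\Delta$ in some coordinate.
\end{lemma}

\begin{proof}
Start with $b_1=\dots=b_{d'}=\lfloor k^{1/d'}\rfloor\ge2$. Increase these numbers by one, in turn, for as long as the product $K=\prod_rb_r$ stays at most $k$. Increasing all of them would exceed $k$, so $K>2k/3$. Then $\Delta=K/\max_rb_r$ is at least $2$ and at least $\frac49k^{1-1/d'}$. If $d'<d$, then $k^{1/d'}\le4$. So $\Delta\ge k^{1-1/d}/9$ in both cases.

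Index the points by $z\in\prod_r\{0,\dots,b_r-1\}$. Coordinate $r$ of point $z$ is the lexicographic rank of
\[
(z_r;\ -z_1,\dots,-z_{r-1},\ z_{r+1},\dots,z_{d'}).
\]
This rank is $z_rK/b_r$ plus the rank of the tail after the semicolon. So coordinate $r$ puts $z'$ at least $\Delta$ above $z$ whenever $z_r<z'_r$ and the tail of $z$ is at most that of $z'$.

Let $r$ be the first position where $z$ and $z'$ differ, say with $z_r<z'_r$. If it is the only one, we use coordinate $r$. Otherwise let $r'$ be the second. If $z_{r'}<z'_{r'}$, we again use coordinate $r$. If $z'_{r'}<z_{r'}$, we use coordinate $r'$ with the roles exchanged, since these tails first differ at $-z'_r<-z_r$.
\end{proof}

\begin{theorem}\label{thm:lbmeans}
Let $k,d,d',\Delta$ be as in Lemma~\ref{lem:design}, and let $\gamma\ge1$. There is an $(\alpha,\gamma)$-hard $k$-means instance in $\BR^d$ with
\[
\alpha=\max\Big(1,\ \frac98\cdot\frac{\gamma^2\Delta^2}{\gamma^2\Delta+d'k}\Big).
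\]
In particular, every deterministic ordinal algorithm has ratio at least $k^{1-1/d}/8$.
\end{theorem}

\begin{proof}
We work in $\BR^{d'}$ and pad with zeros. The points of Lemma~\ref{lem:design} are the \emph{main} centers, and the other centers are $(j,\dots,j)$ for $K\le j<k$. To each main center $\mu$, assign those points $\mu\pm\frac12\mathbf e_r$, $r\le d'$, that lie in $[0,K-1]^{d'}$.

The family contains one rescaling for each coordinate and each interval $[j,j+\Delta]\subseteq[0,K-1]$ with integer $j$. It stretches that interval of that coordinate by $\gamma$. Midpoints of consecutive integers remain midpoints, and distinct centers differ in all $d'\ge2$ coordinates. So $c(x)$ remains the unique nearest center. Each unit interval of each coordinate has two points at its midpoint, which gives
\[
\rf\le\tfrac12(\gamma^2\Delta+d'k).
\]

Fix a proper tree, and consider the first node whose cut separates two main centers. All points reach this node, since they lie in the bounding box of the main centers. Its gap is between an integer and a half-integer, so it separates some $x$ from $c(x)$. Hence $s(x)\ne c(x)$.

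Suppose first that $s(x)$ is a main center. It differs from $c(x)$ by at least $\Delta$ in some coordinate, and we stretch an interval of length $\Delta$ between them. Since $x$ was within $1/2$ of $c(x)$, this point now costs at least $\gamma^2(\Delta-\frac12)^2\ge\frac9{16}\gamma^2\Delta^2$.

To handle the other case, we move each extra center $(j,\dots,j)$ to $(j+\gamma\Delta,\dots,j+\gamma\Delta)$ when building the instance. This changes none of the statements above, and a point assigned to an extra center then costs at least $\gamma^2\Delta^2$ in every rescaling. In both cases $\cost(T)\ge\alpha\rf$ in some member of the family. As $\gamma\to\infty$, the value of $\alpha$ tends to $9\Delta/8\ge k^{1-1/d}/8$.
\end{proof}

The dependence on $\gamma$ in both theorems is nearly optimal.

\begin{corollary}\label{cor:gamma}
Let $d\ge2$. Suppose a deterministic algorithm sees an instance, and its tree is evaluated on an unknown rescaling of distortion at most $\gamma$. The optimal ratio is $\tilde\Theta(\min(\gamma,d,k))$ for $k$-medians and $\tilde\Theta(\min(\gamma^2k^{1-2/d},\,k^{1-1/d}))$ for $k$-means.
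\end{corollary}

\begin{proof}
The lower bounds follow from Lemma~\ref{lem:heavy} and Theorems~\ref{thm:lbmedians} and~\ref{thm:lbmeans}; they are trivial for the small parameters that those theorems exclude. For the upper bounds, the visible instance has a tree with at most $k$ leaves and cost $O(\log k)\rf$ for $k$-medians~\cite{gpsy}, or $\tilde O(k^{1-2/d})\rf$ for $k$-means~\cite{ch}. The rescaling increases its ratio by at most $\gamma^p$. We use either this tree or the one from Theorem~\ref{thm:medians} or~\ref{thm:means}, whichever has the better guarantee.
\end{proof}

\appendix

\section{The Rule of Esfandiari et al.\ Has Ratio $\Theta(k\log k)$ in the Plane}\label{sec:greedy}

The rule of~\cite{emn} minimizes the number of mistakes divided by the number of centers on the smaller side. Gupta et al.~\cite{gpsy} remark that the $O(k\log k)$ bound for this approach is tight. We show that two dimensions suffice, whereas Theorem~\ref{thm:means} gives $\tilde O(\sqrt k)$ in the plane.

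Let $h=\lfloor k/2\rfloor$ and $f_j=\min(j,k-j)$, and let $\eta>0$ be small. The centers are $\mu_j=(\sum_{i<j}1/f_i,\ j\eta)$ for $1\le j\le k$. For every $j<k$ and $r\in\{1,2\}$ with $(j,r)\ne(h,2)$, form two points from $\mu_j$ and $\mu_{j+1}$ by moving coordinate $r$ to the midpoint of their two values. Include $3f_j$ copies of each. Also form two points from $\mu_1$ and $\mu_k$ by moving the second coordinate to $(h+\frac12)\eta$, and include $h$ copies of each.

Assign every point to the center it came from, which is its nearest center for small $\eta$. As $\eta\to0$,
\[
\rf\to\sum_{j<k}\frac{6f_j}{(2f_j)^2}\le3H_h .
\]

At the root, a cut of the second coordinate between $\mu_h$ and $\mu_{h+1}$ makes $h$ mistakes, so its score is at most $1$. Any other cut between $\mu_j$ and $\mu_{j+1}$ makes at least $3f_j$ mistakes. Its score is at least $3f_j/(f_j+1)\ge3/2$, even if a center on the threshold is counted on both sides.

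The rule therefore takes a cut of the first kind. It sends $h$ points of $\mu_1$ or of $\mu_k$ to the opposite half, where every center is at distance at least $H_h$ from them. So $\cost(T)\ge hH_h^2$, and the ratio is at least $hH_h/3=\Omega(k\log k)$. Adding copies of the centers does not change any score, so by the proof of Lemma~\ref{lem:heavy} the bound also holds when the leaf centers are reoptimized.

\end{document}
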